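# Certifying robustness to adaptive online data poisoning: Three direct proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who watches an online learner can tailor each poisoned sample to the current model. Bose, Lessard, Fazel and Dvijotham (2025) bound the long-run loss such an attacker can cause, and specialize the bound to convex programs for mean estimation and binary classification. We prove all three results directly. Their general bound follows from a telescoping sum, with no linear program, ergodicity assumption or reduction to stationary attackers. This argument is classical, and we do not improve on its textbook form. Our new simplifications concern the two computable certificates. For mean estimation, two test points and one square replace strong duality and solve the program in closed form. For classification, a substitution removes the case split on the poisoned point, along with one of the two programs. Each original statement needs a small correction, which we supply and justify.

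## 1 INTRODUCTION

Models that keep learning from their users can be attacked while they learn. The attacker may observe the effect of earlier poison before choosing the next sample, so a useful guarantee must cover every such strategy. Bose et al. (2025), abbreviated BLFD below, give a guarantee of this kind. Their main theorem turns a function $\lambda$ of the model parameters into an upper bound on the attacker's average reward. Two further theorems take $\lambda$ quadratic and make the bound computable. The derivations pass through stationary distributions, an infinite-dimensional linear program, and several relaxations and duals. How much of this is needed?

This paper obtains the three results from pointwise inequalities. No proof of a certificate relies on a cited result. We keep the theorem numbers of BLFD.

1. **General certificate (Section 2.2).** A three-line proof handles history-dependent attackers directly and gives a bound at every horizon. It is simpler than the proof in BLFD, but it is the standard verification argument of dynamic programming. For this theorem we match the simplest proof we know and do not beat it.
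2. **Mean estimation (Section 3).** We show, without strong duality, that the convex program equals the best quadratic certificate. The same proof gives its value explicitly.
3. **Binary classification (Section 4).** We verify the bound by adding nonnegative terms to the one-step drift. The first of the two programs always attains the maximum, so the second can be dropped.
4. **Corrections (Remarks 2.2, 3.1 and 4.1).** Theorem 1 needs a condition on $\lambda$ that is implicit in the original proof. Theorem 2 has two wrong signs, and Theorem 3 omits a term. In each case we show that the literal statement fails.

### 1.1 Related Work

**Data Poisoning.** Biggio et al. (2012) study attacks on a fixed training set. Wang and Chaudhuri (2018) and Zhang et al. (2020) construct attacks on online learners. Hu and Duan (2026) analyze attacks and defenses in continual learning.

**Certified Poisoning Defense.** Steinhardt et al. (2017) bound the damage done by static poisoning. Taheri and Zamani (2026) use barrier functions to certify the final iterate of stochastic training. The model and the three certificates studied here are due to BLFD. We know of no other proofs of their Theorems 2 and 3, and of no earlier closed form for Theorem 2.

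**Drift Bounds.** Bounding an average reward by a one-step residual goes back at least to Ross (1968), Odoni (1969) and Hastings (1971); see also Puterman (1994, Chapter 8). Our proof of Theorem 1 comes from this literature. Glynn and Zeevi (2008) develop such bounds for stationary expectations. Sennott et al. (1983) examine when the stationary mean drift is zero, which is the issue behind Remark 2.2. Adding multiples of quadratic constraints, as both BLFD and we do, is the easy direction of the S-procedure (Boyd and Vandenberghe, 2004, Appendix B).

| Result | Argument in BLFD | Argument here |
|---|---|---|
| Theorem 1 | Stationary policies, ergodicity, compactness, LP duality | Telescoping sum (classical) |
| Theorem 2 | Strong duality for a constrained quadratic maximization | Two test points and one square |
| Theorem 3 | Two regions, integer encoding, two relaxations, QP duality | One substitution and a sum of nonnegative terms |

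*Table 1: What each proof uses.*

## 2 PROBLEM SETUP

All functions and strategies are measurable. Appendix A lists the notation.

**Online learning algorithm.** The learner holds a parameter $\theta_t\in\Theta$. On receiving $z_t$ it moves to $\theta_{t+1}=F(\theta_t,z_t)$, possibly adding fresh independent noise.

**Poisoned learning algorithm.** At time $t$ the adversary chooses $z_t^{\rm adv}\in\mathcal A$. Its strategy $\pi$ may be randomized and may depend on the whole past. With probability $\epsilon$ the learner receives $z_t^{\rm adv}$. Otherwise it receives a fresh sample from $\mathbb P^{\rm data}$.

### 2.1 Adversarial Objective

**Transition kernel.** Let $\mathcal H_t$ be the history up to and including $\theta_t$ and $z_t^{\rm adv}$. Given $\mathcal H_t$, the law of $\theta_{t+1}$ depends only on these two variables. We write it as $\Pi(\cdot\mid\theta_t,z_t^{\rm adv})$.

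**Adversarial objective function.** For a loss $\ell_{\rm adv}:\Theta\to\mathbb R$, the adversary earns

$$
\rho(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\ell_{\rm adv}(\theta_t).
$$

This is the objective of BLFD whenever their limit exists.

### 2.2 Technical Approach: Certificate of Robustness

For $\lambda:\Theta\to\mathbb R$ such that the expectation below is defined, put

$$
G_\lambda(\theta,z)=\ell_{\rm adv}(\theta)+\mathbb E_{\theta'\sim\Pi(\cdot\mid\theta,z)}[\lambda(\theta')]-\lambda(\theta),
\qquad
c(\lambda)=\sup_{\theta\in\Theta,\ z\in\mathcal A}G_\lambda(\theta,z).
$$

Call $\lambda$ *admissible* for a run of the learner if each $L_t=\mathbb E\,\lambda(\theta_t)$ is finite and $\liminf_t L_t/t\ge0$.

**Theorem 1.** *Every dynamic adaptive adversary $\pi$ and every admissible $\lambda$ satisfy $\rho(\pi)\le c(\lambda)$. Moreover, for all $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\ell_{\rm adv}(\theta_t)\le c(\lambda)+\frac{L_1-L_{T+1}}{T}.\tag{1}
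$$

*Proof.* We may assume $c(\lambda)<\infty$. Whatever the adversary plays,

$$
\ell_{\rm adv}(\theta_t)\le c(\lambda)+\lambda(\theta_t)-\mathbb E[\lambda(\theta_{t+1})\mid\mathcal H_t].
$$

The right side is integrable, so $\mathbb E\,\ell_{\rm adv}(\theta_t)\le c(\lambda)+L_t-L_{t+1}$. Average over $t\le T$ to get (1), and let $T\to\infty$. ∎

**Remark 2.1 (The original theorem is covered).** BLFD reduce to a stationary policy $\pi$ with an invariant law $d_\pi$ satisfying $\rho(\pi)=\mathbb E_{d_\pi}\ell_{\rm adv}$. Their Lagrangian adds and subtracts $\mathbb E_{d_\pi}\lambda$, so it requires this number to be finite. In that setting, draw $\theta_1$ from $d_\pi$. Then $L_t$ is constant, and (1) with $T=1$ is their conclusion.

For bounded $\lambda$, such as a continuous function on a compact $\Theta$, none of these assumptions is needed. Such a $\lambda$ is admissible for every adversary and every initialization.

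**Remark 2.2 (A condition on $\lambda$ is necessary).** The original statement allows any $\lambda$. Read literally, it fails even for a uniformly ergodic learner on a compact interval. Appendix B gives an example.

From now on we use $\lambda_{A,b}(\theta)=\theta^\top A\theta+b^\top\theta$, with $A$ symmetric. For a vector $p$ and a symmetric matrix $D$, define

$$
Q(p,D)=\sup_y\ \bigl(2p^\top y-y^\top Dy\bigr).\tag{2}
$$

This is the matrix fractional function. It equals $p^\top D^{\dagger}p$ if $D\succeq0$ and $p\in\operatorname{range}D$, and $+\infty$ otherwise. Thus minimizing $Q$ enforces the constraint $D\succeq0$ of BLFD.

## 3 MEAN ESTIMATION

Let $\Theta=\mathbb R^d$, and let $\mathbb P^{\rm data}$ have mean $\mu$ and covariance $\Sigma$. It need not be Gaussian. From a fixed $\theta_1$ the learner runs

$$
\theta_{t+1}=(1-\eta)\theta_t+\eta z_t+\eta Bw_t,\qquad w_t\sim\mathcal N(0,I),\quad S=BB^\top .
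$$

The loss is $\ell_{\rm adv}(\theta)=\|\theta-\mu\|^2$, and $\mathcal A=\{z:\|z-\mu\|^2\le r\}$. We assume a stable step size, $0<\eta<2$, and a nontrivial attacker, $\epsilon,r>0$.

**Certificate on adversarial loss.** Write $a=1-\eta$, $\beta=1-a^2$ and $C=(1-\epsilon)\Sigma+S$. The objective of BLFD is $g(A,b,\nu)=Q(p,D)+q$, where

$$
D=\begin{bmatrix}\beta A-I&-\epsilon\eta aA\\-\epsilon\eta aA&\nu I-\epsilon\eta^2A\end{bmatrix},
\qquad
p=\frac12\begin{bmatrix}2(1-\epsilon)\eta aA\mu-2\mu-\eta b\\ \epsilon\eta b+2\nu\mu\end{bmatrix},
$$

$$
q=\eta^2\operatorname{Tr}(AC)+(1-\epsilon)(\eta^2\mu^\top A\mu+\eta b^\top\mu)+\|\mu\|^2+\nu(r-\|\mu\|^2).
$$

**Theorem 2.** *The function $g$ is convex, and every dynamic adaptive adversary satisfies*

$$
\rho(\pi)\le\inf_{A,b}c(\lambda_{A,b})=\inf_{A,\,b,\,\nu\ge0}g(A,b,\nu)=m^2,
$$

*where*

$$
m=k+\sqrt{k^2+\frac{\eta(\epsilon r+\operatorname{Tr}C)}{2-\eta}},\qquad k=\frac{|1-\eta|\,\epsilon\sqrt r}{2-\eta}.
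$$

*Proof outline.* We close the cycle $m^2\le\inf c\le\inf g\le m^2$. The first inequality tests $G_\lambda$ at two opposite points along a lowest eigenvector of $A$. The second adds a nonnegative term. The third takes $A$ to be a multiple of $I$ and completes a square. Appendix C has the full proof.

**Remark 3.1.** BLFD print $-\nu I$ in the last block of $D$, and give $g$ the value $-\infty$ when $D\not\succeq0$. Both signs must be reversed. With $-\nu I$, the condition $D\succeq0$ never holds: the first diagonal block forces $A\succ0$, which makes the last one negative definite.

**Remark 3.2.** No solver is needed to evaluate this certificate. Since $m$ increases strictly with $\operatorname{Tr}S$, adding noise cannot lower it.

## 4 BINARY CLASSIFICATION

Let $\mathbb P^{\rm data}$ be uniform on $z_1,\dots,z_N\in\mathbb R^d$, where each $z_i$ is a feature vector times its label and $\|z_i\|\le1$. The set $\mathcal A$ is the unit ball. As in the proof of BLFD, the adversary targets the hinge loss on the benign data. For $\sigma,\eta>0$ with $\sigma\eta\le1$, write $a=1-\sigma\eta$ and $R=1/\sigma$. Then

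$$
F(\theta,z)=a\theta+\eta\,\mathbb I[\theta^\top z\le1]\,z,
\qquad
\ell_{\rm adv}(\theta)=\frac1N\sum_{i=1}^N\max\{0,1-\theta^\top z_i\}.
$$

The learner starts in $\Theta=\{\theta:\|\theta\|\le R\}$ and stays there, because $aR+\eta=R$.

**Certificate on adversarial loss.** The variables are $A$, $b$ and a family $\nu$ of nonnegative multipliers. For each $i$ there are scalars $\nu_{1i},\nu_{2i},\nu_{7i}$ and vectors $\nu_{3i},\dots,\nu_{6i}\in\mathbb R^d$. There are three further scalars $\nu_8,\nu_9,\nu_{10}$. Set

$$
D=\begin{bmatrix}(1-a^2)A+\nu_8I&\nu_9I-\epsilon\eta aA\\ \nu_9I-\epsilon\eta aA&\nu_{10}I-\epsilon\eta^2A\end{bmatrix},
\qquad
p=\frac12\begin{bmatrix}-\sigma\eta b+\sum_i\bigl((\nu_{1i}-\nu_{2i})z_i-\nu_{4i}+\nu_{6i}\bigr)\\ \epsilon\eta b\end{bmatrix},
$$

$$
q=\sum_i\bigl(-\nu_{1i}+(2+R)\nu_{2i}+R\mathbf 1^\top(\nu_{4i}+\nu_{6i})+\nu_{7i}\bigr)+R^2\nu_8+2\nu_9+\nu_{10},
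$$

$$
r_i=\begin{bmatrix}(1+R)(\nu_{1i}-\nu_{2i})+R\mathbf 1^\top(\nu_{3i}-\nu_{4i}+\nu_{5i}-\nu_{6i})-\nu_{7i}\\ \nu_{3i}+\nu_{4i}-\nu_{5i}-\nu_{6i}\end{bmatrix},
$$

$$
s_i=\frac1N\begin{bmatrix}1+(1-\epsilon)(\eta^2z_i^\top Az_i+\eta b^\top z_i)\\ 2(1-\epsilon)\eta aAz_i-z_i\end{bmatrix}.
$$

Let $p'$ be the first block of $p$, let $D'$ be the upper left block of $D$, and let $q'=q-2\nu_9-\nu_{10}$. Subject to $r_i+s_i=0$ for all $i$, define

$$
\mathsf{OPT}_1=\inf\ \{Q(p,D)+q\},\qquad \mathsf{OPT}_2=\inf\ \{Q(p',D')+q'\}.
$$

**Theorem 3.** *Every dynamic adaptive adversary satisfies*

$$
\rho(\pi)\le\inf_{A,b}c(\lambda_{A,b})\le\mathsf{OPT}_1=\max(\mathsf{OPT}_1,\mathsf{OPT}_2).
$$

*Proof outline.* (i) A poisoned point that the learner ignores has the same effect as the zero vector, so its indicator can be absorbed into the point. (ii) The constraint $r_i+s_i=0$ gives an affine upper bound on the contribution of sample $i$. (iii) Adding three nonnegative terms produces the quadratic in (2). Appendix D has the full proof.

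**Remark 4.1.** The first entry of $r_i$ in BLFD lacks the term $R\mathbf 1^\top(\nu_{3i}+\nu_{5i})$, although their primal constraints generate it. Without this term the bound is false (Proposition D.1).

**Remark 4.2.** BLFD optimize $\lambda$ separately on the regions $\theta^\top z^{\rm adv}\le1$ and $\theta^\top z^{\rm adv}>1$. Theorem 1 does not justify this, since a trajectory may move between the regions. Step (i) shows that one $\lambda$ serves both.

## 5 CONCLUSION AND FUTURE WORK

Once the classical telescoping argument is in place, both computable certificates reduce to short algebraic checks. These also show that the mean estimation program has an explicit solution and that one classification program is redundant. We have not determined how far the best quadratic certificate lies above the value of the best attack. Measuring that gap would show when richer choices of $\lambda$ are worth their cost.

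## Appendix A Notations

| Symbol | Meaning |
|---|---|
| $\Theta$, $\mathcal A$ | Parameter space and set of allowed poisoned points |
| $\epsilon$, $\eta$, $\sigma$ | Poisoning probability, step size, regularization weight |
| $\rho(\pi)$ | Long-run average loss under the strategy $\pi$ |
| $G_\lambda$, $c(\lambda)$ | Loss plus one-step drift of $\lambda$, and its supremum |
| $Q(p,D)$ | Matrix fractional function (2) |
| $\mathbf 1$ | All-ones vector in $\mathbb R^d$ |

The symbols $a,p,D,q$ are defined separately in Sections 3 and 4.

## Appendix B Proofs for Section 2

**Proposition B.1.** *There is a uniformly ergodic instance with compact $\Theta$ and $\mathcal A$, and a nonnegative continuous loss, in which $\inf_\lambda c(\lambda)=-\infty$ over measurable $\lambda:\Theta\to\mathbb R$.*

*Proof.* Take $\Theta=[0,2]$, $F(\theta,z)=(\theta+z)/2$, $\mathcal A=\{0\}$ and $\epsilon=1/2$. Let $\mathbb P^{\rm data}$ be uniform on $[1,2]$, and let $\ell_{\rm adv}(\theta)=(\theta-3/2)^2$.

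For $M>0$, put $\lambda(0)=0$ and $\lambda(\theta)=-M/\theta$ for $\theta>0$. Then $\frac12\lambda(\theta/2)=\lambda(\theta)$ everywhere. Hence

$$
G_\lambda(\theta,0)=\ell_{\rm adv}(\theta)-M\,\mathbb E_{z\sim\mathbb P^{\rm data}}\Bigl[\frac1{\theta+z}\Bigr]\le\frac{9-M}{4},
$$

which tends to $-\infty$ with $M$, although $\rho\ge0$.

For ergodicity, note that two consecutive samples are benign with probability $1/4$. They move $\theta$ to $\theta/4+Y$, where $Y$ has a continuous density that is positive on $(3/4,3/2)$. The density of $\theta/4+Y$ is therefore bounded away from zero on $[1.3,1.4]$, uniformly in $\theta$. This is Doeblin's condition for uniform ergodicity. ∎

## Appendix C Mean Estimation

*Proof of Theorem 2.* Write $G=G_{\lambda_{A,b}}$.

**Step 1: $c\le g$, and $g$ is convex.** For a poisoned point $z$, put $\bar z=\epsilon z+(1-\epsilon)\mu$. The update gives

$$
\mathbb E\,\lambda_{A,b}(\theta')=a^2\theta^\top A\theta+2a\eta\,\theta^\top A\bar z+\eta^2\bigl(\epsilon z^\top Az+(1-\epsilon)\mu^\top A\mu+\operatorname{Tr}(AC)\bigr)+b^\top(a\theta+\eta\bar z).
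$$

Collecting terms in $y=(\theta,z)$ yields $G+\nu(r-\|z-\mu\|^2)=2p^\top y-y^\top Dy+q$. Thus

$$
g(A,b,\nu)=\sup_{\theta,z\in\mathbb R^d}\bigl[G(\theta,z)+\nu(r-\|z-\mu\|^2)\bigr].\tag{3}
$$

The added term is nonnegative on $\mathcal A$, so $c(\lambda_{A,b})\le g$. Each bracket is affine in $(A,b,\nu)$, so $g$ is convex.

**Step 2: $c\ge m^2$.** In the centered variables $x=\theta-\mu$ and $u=z-\mu$,

$$
G=\|x\|^2-\beta x^\top Ax+2\epsilon\eta a\,x^\top Au+\epsilon\eta^2u^\top Au+\eta^2\operatorname{Tr}(AC)+\eta(b+2A\mu)^\top(\epsilon u-x).\tag{4}
$$

Choose $\tau=\pm\sqrt r$ so that $\kappa:=\epsilon\eta a\tau\ge0$. Then $\kappa=\beta k$, and $m$ is the positive root of

$$
\beta m^2=2\kappa m+\eta^2(\epsilon r+\operatorname{Tr}C).\tag{5}
$$

Let $\alpha$ be the smallest eigenvalue of $A$, with unit eigenvector $e$. Average (4) over the two allowed points $(x,u)=\pm(me,\tau e)$. The linear term cancels, and $\operatorname{Tr}(AC)\ge\alpha\operatorname{Tr}C$ because $C\succeq0$. By (5),

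$$
c(\lambda_{A,b})\ge m^2+\alpha\bigl(-\beta m^2+2\kappa m+\eta^2(\epsilon r+\operatorname{Tr}C)\bigr)=m^2 .
$$

**Step 3: $g=m^2$ is attained.** Equation (5) gives $\beta m>\kappa$. Now choose

$$
\alpha=\frac m{\beta m-\kappa}>0,\qquad A=\alpha I,\qquad b=-2\alpha\mu,\qquad \nu=\alpha\Bigl(\epsilon\eta^2+\frac{\kappa m}r\Bigr)>0.
$$

Then (4) becomes

$$
G+\nu(r-\|u\|^2)=m^2-\frac{\alpha\kappa}m\Bigl\|x-\frac m\tau u\Bigr\|^2 .
$$

Indeed, the coefficients of $\|x\|^2$, $x^\top u$ and $\|u\|^2$ on both sides are $-\alpha\kappa/m$, $2\alpha\kappa/\tau$ and $-\alpha\kappa m/r$. By (5), the constant on the left is $\alpha(\beta m^2-\kappa m)=m^2$. So (3) gives $g=m^2$.

This choice of $\lambda_{A,b}$ is bounded below. Each $\theta_t$ has a finite second moment, by induction and the boundedness of $\mathcal A$. Hence $\lambda_{A,b}$ is admissible, and Theorem 1 gives $\rho(\pi)\le m^2$. ∎

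## Appendix D Binary Classification

*Proof of Theorem 3.* Every $\lambda_{A,b}$ is bounded on $\Theta$, so Theorem 1 gives the first inequality. Restricting (2) to vectors whose second block is zero gives $Q(p',D')\le Q(p,D)$. Since $q'\le q$, we get $\mathsf{OPT}_2\le\mathsf{OPT}_1$.

It remains to show that $G_{\lambda_{A,b}}(\theta,z)\le Q(p,D)+q$ for every feasible $(A,b,\nu)$, every $\theta\in\Theta$ and every $z\in\mathcal A$.

**(i) The poisoned point.** Put $u=\mathbb I[\theta^\top z\le1]\,z$. Whichever value the indicator takes,

$$
F(\theta,z)=a\theta+\eta u,\qquad\|u\|\le1,\qquad\theta^\top u\le1 .
$$

Let $y=(\theta,u)$ and $\chi_i=\mathbb I[\theta^\top z_i\le1]$, and let $D_0$ be $D$ evaluated at $\nu=0$. For any vector $v$,

$$
\lambda_{A,b}(a\theta+\eta v)-\lambda_{A,b}(\theta)=-(1-a^2)\theta^\top A\theta-\sigma\eta\,b^\top\theta+2a\eta\,\theta^\top Av+\eta^2v^\top Av+\eta\,b^\top v .
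$$

Average this with weight $\epsilon$ on $v=u$ and weight $(1-\epsilon)/N$ on each $v=\chi_iz_i$. Adding the loss $\frac1N\sum_i\chi_i(1-\theta^\top z_i)$ gives

$$
G_{\lambda_{A,b}}(\theta,z)=-y^\top D_0y+\eta\,b^\top(\epsilon u-\sigma\theta)+\sum_i\chi_i\,s_i^\top(1,\theta).\tag{6}
$$

**(ii) The benign points.** We claim that $\chi_i\,s_i^\top(1,\theta)\le h_i$, where

$$
h_i=\nu_{1i}(\theta^\top z_i-1)+\nu_{2i}(2+R-\theta^\top z_i)+\nu_{4i}^\top(R\mathbf 1-\theta)+\nu_{6i}^\top(R\mathbf 1+\theta)+\nu_{7i}.
$$

We have $|\theta^\top z_i|\le R$, and the vectors $R\mathbf 1\pm\theta$ have nonnegative entries. If $\chi_i=0$, then $\theta^\top z_i>1$, so every term of $h_i$ is nonnegative. If $\chi_i=1$, then $s_i=-r_i$ gives

$$
h_i-s_i^\top(1,\theta)=\nu_{1i}(R+\theta^\top z_i)+\nu_{2i}(1-\theta^\top z_i)+\nu_{3i}^\top(R\mathbf 1+\theta)+\nu_{5i}^\top(R\mathbf 1-\theta),
$$

and again every term is nonnegative. This proves the claim. (The factors above are the slacks of the indicator and McCormick (1976) constraints chosen by BLFD, evaluated at $\chi_i\in\{0,1\}$.)

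**(iii) Summing.** Replace each summand in (6) by $h_i$, and add the nonnegative quantity

$$
\nu_8(R^2-\|\theta\|^2)+2\nu_9(1-\theta^\top u)+\nu_{10}(1-\|u\|^2).
$$

The quadratic terms sum to $-y^\top Dy$, the linear terms to $2p^\top y$, and the constants to $q$. By (2),

$$
G_{\lambda_{A,b}}(\theta,z)\le2p^\top y-y^\top Dy+q\le Q(p,D)+q .\qquad∎
$$

**Proposition D.1.** *If the term $R\mathbf 1^\top(\nu_{3i}+\nu_{5i})$ is removed from $r_i$, then for every $\epsilon\in(0,1]$ there is an instance with $\rho(\pi)>\max(\mathsf{OPT}_1,\mathsf{OPT}_2)$.*

*Proof.* Take $d=N=\sigma=1$, $0<\eta\le1$ and the single benign point $z_1=\epsilon$. Let the adversary always play $-1$. All indicators equal $1$ on $\Theta=[-1,1]$, so

$$
\mathbb E\theta_{t+1}=(1-\eta)\mathbb E\theta_t-\eta\epsilon^2 .
$$

Hence $\mathbb E\theta_t\to-\epsilon^2$. Since $\ell_{\rm adv}(\theta)=1-\epsilon\theta$, we get $\rho(\pi)=1+\epsilon^3$.

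Now set $A=0$, $b=0$, $\nu_{7,1}=1$ and $\nu_{3,1}=\epsilon$, with all other multipliers zero. Then $s_1=(1,-\epsilon)$, and the altered $r_1$ equals $-s_1$. This point is feasible with $p=0$, $D=0$ and $q=q'=1$. Both altered programs therefore have value at most $1$. ∎
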